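# C-Pareto Improvement via a Single Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Training one model for many attitudes to risk requires an update that helps a continuum of objectives at once. The main theorem of Singh et al. (2024) asserts that a step against the shortest mixture of gradients is such an update. The known proofs first establish a projection inequality and then turn it into a decrease of the objectives. We replace both stages by one inequality, obtained by using the step size as a mixing weight. As printed, the theorem is false, so we prove it with two repairs, neither of which can be dropped: the direction must be nonzero, and differentiability must be uniform over the objectives. The second is automatic for finitely many objectives, and for the Conditional Value-at-Risk of jointly smooth domain risks.

## 1. Introduction

A model is often trained by one party and used by another, whose tolerance for risk is unknown during training. Imprecise domain generalisation (Singh et al., 2024) responds by keeping one objective for every risk level and letting the operator select a level at deployment. Training must then proceed without favouring any level over the others.

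The guarantee behind this approach is Theorem 4.1 of Singh et al. (2024). It states that the mixture of objectives with the shortest gradient yields a *C-Pareto improvement*, that is, a step that harms no objective and helps at least one. Its proof follows the classical analysis of multiple-gradient descent and reaches the objectives only through an intermediate statement about inner products. This raises the question: *Can the improvement be read directly from the minimality of the mixture?*

We show that it can. Our contribution has two parts: (1) a proof consisting of one comparison and one expansion, and (2) an account of the hypotheses the theorem needs, with counterexamples to its printed form. Section 2 fixes notation and reviews earlier proofs. Section 3 presents the theorem, Section 4 applies it to the setting of Singh et al., and Section 5 concludes. Proofs are collected in Appendix A, where A.1 is the entire proof of the main theorem.

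## 2. Preliminaries

Let $\Lambda$ be a measurable space of risk levels, and let $\bar h_z(\cdot,\lambda)$ be a model with parameter $z\in\Xi\subseteq\mathbb R^q$. For a risk profile $\boldsymbol{\mathcal R}=(\mathcal R_1,\dots,\mathcal R_d)$ and aggregators $\rho_\lambda$, write

$$
F_\lambda(z)=\rho_\lambda[\boldsymbol{\mathcal R}]\big(\bar h_z(\cdot,\lambda)\big),
\qquad
J_Q(z)=\mathbb E_{\lambda\sim Q}[F_\lambda(z)].
$$

We take $F_\lambda(z)$ to be measurable in $\lambda$. The current iterate $\xi$ is an interior point of $\Xi$, and norms are Euclidean.

### 2.1 Minimum-Norm Updates

**Improvement.** A move from $\xi$ to $z$ is a C-Pareto improvement if $F_\lambda(z)\le F_\lambda(\xi)$ for all $\lambda$, with strict inequality for some $\lambda$.

**The update.** Let $\Delta(\Lambda)$ be the set of probability measures $Q$ for which $\nabla J_Q(\xi)$ exists. The update is

$$
Q^*\in\operatorname*{arg\,min}_{Q\in\Delta(\Lambda)}\|\nabla J_Q(\xi)\|,
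\qquad v=\nabla J_{Q^*}(\xi),
\qquad \xi\leftarrow\xi-\eta v. \tag{1}
$$

Singh et al. claim that it is a C-Pareto improvement for a suitable $\eta>0$ whenever each $F_\lambda$ is continuously differentiable near $\xi$. Their Proposition A.4 adds that $\langle\nabla F_\lambda(\xi),v\rangle\ge\|v\|^2$ for every $\lambda$.

Their text admits two other readings. It defines $\Delta(\Lambda)$ through densities, although its proof uses point masses, and its printed update evaluates the gradient at the new iterate. We cover these readings in Sections 4.2 and 4.3.

### 2.2 Previous Work

**Common descent directions.** For finitely many objectives, the result is due to Mukai (1980), Fliege and Svaiter (2000) and Désidéri (2012); see Hu et al. (2026) for a recent unified treatment. The shortest proof we know, used for example in Jiang et al. (2027, Section 1.1.3), has two stages. The first is the projection inequality $\langle\nabla F_\lambda(\xi)-v,v\rangle\ge0$, which is proved by perturbing $v$ within the convex hull of the gradients and letting the perturbation vanish. The second expands each objective and lets the step size vanish.

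**A continuum of objectives.** Singh et al. (2024, Appendix A.3) carry out the first stage by mixing $Q^*$ with another distribution. For the second, they invoke their Proposition A.3. That proposition passes from an improvement to a sign condition on the gradients, which is the converse of what is needed. It does not supply one step size for all $\lambda$.

**Moving weights and parameters together.** Mixing towards a single gradient is the step of Frank and Wolfe (1956) and Gilbert (1966). Convergence analyses of algorithms that update weights and parameters jointly use the weight update to absorb a cross term in the descent inequality (Chen et al., 2023; Chayti et al., 2026, Lemmas 4.1 and 4.2). We borrow this idea, with a weight update that occurs only in the proof. The ingredients are therefore known. Our simplification is to tie the mixing weight to the step size, which removes the first stage as a separate argument.

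## 3. C-Pareto Improvement

When $F_\lambda$ is differentiable at $\xi$, denote its gradient and remainder by

$$
g_\lambda=\nabla F_\lambda(\xi),
\qquad
r_\lambda(w)=F_\lambda(\xi+w)-F_\lambda(\xi)-\langle g_\lambda,w\rangle .
$$

**Definition 3.1 (Uniform differentiability).** The objectives are *uniformly differentiable* at $\xi$ if $\sup_\lambda\|g_\lambda\|<\infty$ and $\sup_\lambda|r_\lambda(w)|=o(\|w\|)$ as $w\to0$.

This is ordinary differentiability of the whole risk curve $(F_\lambda)_{\lambda\in\Lambda}$, measured in the supremum norm. For finite $\Lambda$, it says only that each objective is differentiable at $\xi$.

### 3.1 Step Size as a Mixing Weight

**Theorem 3.2.** *Suppose each $F_\lambda$ is differentiable at $\xi$, and let $Q^*$ and $v$ be as in (1). Then, for every $\lambda\in\Lambda$,*

$$
F_\lambda(\xi-\eta v)\le F_\lambda(\xi)-\eta\|v\|^2+o(\eta)
\qquad\text{as }\eta\downarrow0. \tag{2}
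$$

*If the objectives are uniformly differentiable at $\xi$, the error term is uniform in $\lambda$. If moreover $v\ne0$, every sufficiently small $\eta>0$ lowers all objectives by at least $\eta\|v\|^2/2$, and so makes a C-Pareto improvement.*

To see why, take the step $-\eta v$ and, at the same time, move a fraction $\eta$ of the mass of $Q^*$ to $\lambda$. To first order, the step changes $F_\lambda$ by $-\eta\langle g_\lambda,v\rangle$. The transfer of mass changes $\frac12\|\nabla J_Q(\xi)\|^2$ by $\eta\langle g_\lambda,v\rangle-\eta\|v\|^2$. The sum of the two quantities therefore falls by $\eta\|v\|^2$, whatever $g_\lambda$ is. The second quantity was already minimal, so the fall must come from $F_\lambda$.

The proof never determines the sign of $\langle g_\lambda,v\rangle$, because this term cancels. It uses no projection inequality, no duality, and no exchange of gradient and expectation. The additional claim $\langle g_\lambda,v\rangle\ge\|v\|^2$ of Singh et al. is now a consequence: subtract $F_\lambda(\xi)$ in (2), divide by $\eta$ and let $\eta\downarrow0$. This needs no uniformity.

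### 3.2 Necessity of the Hypotheses

If $v=0$, the update (1) does not move and cannot be a strict improvement. This happens, for instance, for $F_\lambda(z)=z^2$ at $\xi=0$. Uniformity cannot be omitted either.

**Proposition 3.3.** *There is a learning problem with $\Lambda=[0,1]$ and $\Xi=\mathbb R$ in which every $F_\lambda$ is smooth and $\nabla J_Q(0)=1$ for every probability measure $Q$, yet no move from $\xi=0$ is a C-Pareto improvement.*

Here every $Q$ is a minimiser and $v=1$. The example thus refutes the printed theorem under each reading in Section 2.1, even away from stationary points.

## 4. Consequences for Imprecise Risk Optimisation

### 4.1 Conditional Value-at-Risk

Singh et al. aggregate risks by the Conditional Value-at-Risk (CVaR) of Rockafellar and Uryasev (2002). For a profile sorted as $R_{(1)}\ge\dots\ge R_{(d)}$ and a level $\lambda\in[0,1]$, it equals $\sum_i a_i(\lambda)R_{(i)}$, where

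$$
a_i=c_i-c_{i-1},\qquad c_0=0,\qquad c_i(\lambda)=\frac{i}{\max\{i,\,d(1-\lambda)\}}\quad(1\le i\le d).
$$

The weights are continuous in $\lambda$ and non-increasing in $i$. Hence CVaR is the maximum of $\sum_i a_i(\lambda)R_{\pi(i)}$ over all permutations $\pi$. For maxima of this kind, uniformity follows from pointwise differentiability by an argument in the manner of Danskin (1966).

**Proposition 4.1.** *Let $\Lambda$ be a compact metric space and $U$ an open neighbourhood of $\xi$. Suppose $F_\lambda(z)=\max_{k\in K}\varphi_k(z,\lambda)$, where $K$ is finite and all $\varphi_k$ and $\nabla_z\varphi_k$ are continuous on $U\times\Lambda$. If each $F_\lambda$ is differentiable at $\xi$, then the objectives are uniformly differentiable at $\xi$, and $\lambda\mapsto g_\lambda$ is continuous.*

Suppose, then, that the domain risks $\mathcal R_i(\bar h_z(\cdot,\lambda))$ and their gradients in $z$ are jointly continuous in $(z,\lambda)$. For CVaR, the theorem of Singh et al. then holds under their own differentiability hypothesis, subject only to the unavoidable condition $v\ne0$.

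### 4.2 Densities and Inexact Minimisers

Over densities, the minimum in (1) need not exist. For $F_\lambda(z)=(1+\lambda)e^z$ on $\Lambda=[0,1]$, every density gives $\nabla J_Q(0)>1$, while the infimum is $1$. Our proof uses only the value of the infimum, so it covers this case too.

**Proposition 4.2.** *Let the objectives be uniformly differentiable at $\xi$, and let $\mathcal D$ be one of the following:*

1. *the set $\Delta(\Lambda)$;*
2. *the members of $\Delta(\Lambda)$ that have a density, where $\Lambda$ is a metric space, the reference measure gives each open ball positive finite mass, and $F_\lambda(\xi)$ and $g_\lambda$ are continuous in $\lambda$.*

*Put $m=\inf_{Q\in\mathcal D}\|\nabla J_Q(\xi)\|$. For $Q\in\mathcal D$ and $u=\nabla J_Q(\xi)$,*

$$
F_\lambda(\xi-\eta u)\le F_\lambda(\xi)-\eta\|u\|^2+\tfrac12\big(\|u\|^2-m^2\big)+o(\eta), \tag{3}
$$

*uniformly in $\lambda$ and $Q$. If $m>0$, then for all sufficiently small $\eta>0$, every $Q\in\mathcal D$ with $\|u\|^2\le(1+\eta)m^2$ gives a C-Pareto improvement.*

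For an exact minimiser, (3) reduces to (2). The continuity required in case 2 holds in the setting of Proposition 4.1, and it cannot simply be removed. Take $F_0(z)=2-\sin z$ and $F_\lambda(z)=2+\sin z$ for $\lambda\in(0,1]$. Every Lebesgue density gives $v=1$ at $\xi=0$, but lowering any objective raises another.

### 4.3 The Implicit Update

The last reading evaluates the gradient at the new iterate.

**Proposition 4.3.** *In either case of Proposition 4.2, let $Q^*$ attain the infimum, with $v=\nabla J_{Q^*}(\xi)\ne0$. Suppose $\nabla J_{Q^*}$ exists and is continuous near $\xi$. For all sufficiently small $\eta>0$, the equation $z=\xi-\eta\nabla J_{Q^*}(z)$ has a solution with $\|z-\xi\|\le2\eta\|v\|$, and every such solution is a C-Pareto improvement.*

In the setting of Proposition 4.1, the condition on $\nabla J_{Q^*}$ holds whenever each $F_\lambda$ is continuously differentiable on $U$. Indeed, $\nabla F_\lambda(z)$ is always one of the locally bounded gradients $\nabla_z\varphi_k(z,\lambda)$, so dominated convergence applies.

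## 5. Conclusion

The improvement guarantee of imprecise risk optimisation follows from a single comparison of $Q^*$ with the mixture $(1-\eta)Q^*+\eta\delta_\lambda$. The comparison gives the decrease directly, yields the projection inequality as a by-product, and tolerates inexact minimisers.

Two limitations remain. First, we prove a corrected theorem, since the printed one is false. Second, like the original, our result assumes differentiable objectives and concerns mixtures drawn from a convex class. It does not cover ties at which CVaR has a kink, or the restriction to Beta distributions used in the implementation of Singh et al.

## A. Proofs

### A.1 Proof of Theorem 3.2

Let $\eta\in(0,1]$ be small enough that $\xi-\eta v\in\Xi$. The mixture $(1-\eta)Q^*+\eta\delta_\lambda$ has objective $(1-\eta)J_{Q^*}+\eta F_\lambda$. Its gradient at $\xi$ is $v+\eta(g_\lambda-v)$, which is no shorter than $v$ by the choice of $Q^*$. Hence

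$$
\begin{aligned}
F_\lambda(\xi-\eta v)-F_\lambda(\xi)
&\le -\eta\langle g_\lambda,v\rangle+r_\lambda(-\eta v)
+\tfrac12\Big(\|v+\eta(g_\lambda-v)\|^2-\|v\|^2\Big)\\
&=-\eta\|v\|^2+r_\lambda(-\eta v)+\tfrac12\eta^2\|g_\lambda-v\|^2 .
\end{aligned} \tag{4}
$$

The last two terms are $o(\eta)$, and under Definition 3.1 they are so uniformly in $\lambda$. In that case, if $v\ne0$, their sum is at most $\eta\|v\|^2/2$ for all $\lambda$ once $\eta$ is small. ∎

### A.2 Proof of Proposition 3.3

Define $F_0(z)=2+\sin z$ and

$$
F_\lambda(z)=2+\sin z+\frac{4\lambda z^2}{\lambda^2+z^2},\qquad 0<\lambda\le1 .
$$

These functions are smooth and positive. They arise from a single domain with $Y=0$, squared loss and $\bar h_z(x,\lambda)=\sqrt{F_\lambda(z)}$, since the CVaR of one risk is that risk.

The fraction divided by $|z|$ is at most $2$, and for each $\lambda$ it tends to $0$ as $z\to0$. Dominated convergence gives $\nabla J_Q(0)=1$ for every $Q$.

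Now let $z\ne0$ and choose $\lambda=\min\{|z|,1\}$. Then $\sin z\ge-\lambda$, and the fraction is at least $2\lambda$ because $\lambda\le|z|$. Therefore $F_\lambda(z)\ge2+\lambda>F_\lambda(0)$, so the move to $z$ is not an improvement. Staying at $0$ is not one either. ∎

### A.3 Proof of Proposition 4.1

Let $A(\lambda)$ be the set of indices that attain the maximum at $(\xi,\lambda)$. For $k\in A(\lambda)$, the function $F_\lambda-\varphi_k(\cdot,\lambda)$ is non-negative and vanishes at $\xi$. Thus $\nabla_z\varphi_k(\xi,\lambda)=g_\lambda$.

Take $\lambda_n\to\lambda$ and nonzero $w_n\to0$. By continuity and the finiteness of $K$, for large $n$ only indices in $A(\lambda)$ attain the maxima at $(\xi,\lambda_n)$ and $(\xi+w_n,\lambda_n)$. This has two consequences.

First, $g_{\lambda_n}$ is one of the vectors $\nabla_z\varphi_k(\xi,\lambda_n)$ with $k\in A(\lambda)$, all of which tend to $g_\lambda$. So $\lambda\mapsto g_\lambda$ is continuous, and it is bounded because $\Lambda$ is compact.

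Second, $F_{\lambda_n}(\xi+w_n)-F_{\lambda_n}(\xi)$ lies between the least and the greatest of the increments

$$
\varphi_k(\xi+w_n,\lambda_n)-\varphi_k(\xi,\lambda_n),\qquad k\in A(\lambda).
$$

By the mean value theorem, each increment is $\langle g_\lambda,w_n\rangle+o(\|w_n\|)$. Since $g_{\lambda_n}\to g_\lambda$, we obtain $r_{\lambda_n}(w_n)=o(\|w_n\|)$.

If uniformity failed, there would be $c>0$, levels $\lambda_n$ and nonzero $w_n\to0$ with $|r_{\lambda_n}(w_n)|\ge c\|w_n\|$. Passing to a subsequence along which $\lambda_n$ converges contradicts the preceding estimate. ∎

### A.4 Proof of Proposition 4.2

Integrating the uniform expansion of $F_\lambda$ gives $\nabla J_P(\xi)=\mathbb E_{\lambda\sim P}[g_\lambda]$ whenever $J_P(\xi)$ is finite. In particular, $\|u\|\le G:=\sup_\lambda\|g_\lambda\|$.

We claim that $\|u+\eta(g_\lambda-u)\|\ge m$ for all $\lambda$ and all $\eta\in(0,1]$. In case 1, compare with $(1-\eta)Q+\eta\delta_\lambda$. In case 2, let $P_n$ be uniform on the ball of radius $1/n$ about $\lambda$. By continuity, $P_n\in\mathcal D$ for large $n$ and $\nabla J_{P_n}(\xi)\to g_\lambda$. Compare with $(1-\eta)Q+\eta P_n$ and let $n\to\infty$.

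We may therefore repeat (4), adding the non-negative quantity $\frac12(\|u+\eta(g_\lambda-u)\|^2-m^2)$. This gives (3) with an error of at most

$$
\sup_{\lambda,\ \|w\|\le\eta G}|r_\lambda(w)|+2\eta^2G^2=o(\eta).
$$

If $m^2\le\|u\|^2\le(1+\eta)m^2$, every objective changes by at most $-\eta m^2/2+o(\eta)$. For $m>0$, this is negative once $\eta$ is small. ∎

### A.5 Proof of Proposition 4.3

Let $B_\eta$ be the closed ball of radius $2\eta\|v\|$ about $\xi$. For small $\eta$, continuity gives $\|\nabla J_{Q^*}\|\le2\|v\|$ on $B_\eta$, so $z\mapsto\xi-\eta\nabla J_{Q^*}(z)$ maps $B_\eta$ into itself. By Brouwer's theorem, every continuous self-map of a closed Euclidean ball has a fixed point, so a solution exists.

Continuity also shows that the solutions in $B_\eta$ satisfy $z=\xi-\eta v+o(\eta)$, uniformly over those solutions. Uniform differentiability then gives

$$
\sup_\lambda|F_\lambda(z)-F_\lambda(\xi-\eta v)|=o(\eta).
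$$

Applying (3) with $u=v$ and $\|v\|=m$ yields $F_\lambda(z)\le F_\lambda(\xi)-\eta\|v\|^2+o(\eta)$, uniformly in $\lambda$. Every objective therefore decreases strictly for small $\eta$. ∎
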